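# Sharp False Discovery Rate Bounds for Feature Screening by Unequal Data Splitting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reflection via data splitting (REDS) chooses a screening threshold by comparing each marginal utility on a large and a small subsample. Its existing theory needs the two null tails to be close to a common limit, which fails once the dimension is large or the data are heavy tailed. We ask how wrong the comparison can be when no such approximation holds. For utilities that are absolute sample means with finite variance and $\log p=o(n^{1/2})$, the false discovery rate is asymptotically inflated by at most a constant, which we determine exactly. It is 8 for the recommended 2:1 split, 9 for a 3:1 split, and $r$ for an $r$:1 split with $r\ge4$. The 80/20 split is its unique minimizer. Under a mild regularity condition on the tails there is no inflation. For skewed or leptokurtic data the results extend to $\log p=o(n)$. Both ranges are optimal in order. For Pearson correlation screening we extend the known range from $\log p=o(n^{1/3})$ to the optimal $o(n^{1/2})$.

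**KEYWORDS** False discovery rate; Feature screening; Large deviations; Sample splitting; Tail comparison.

## 1. Introduction

Marginal screening (Fan and Lv 2008) ranks $p$ predictors by estimated utilities and keeps those above a threshold. Guo et al. (2023) proposed REDS to choose this threshold with control of the false discovery rate (FDR). The utilities are computed on two subsamples of unequal sizes $n_1>n_2$. After rescaling, a signal looks larger on the first subsample, while noise should look alike on both. Exceedances on the second subsample then estimate the number of false discoveries on the first.

The unequal sizes give the method its power, but they also make the two null distributions differ. Guo et al. (2023) handled this by assuming that both are close to the limit law in relative error. For Pearson correlations, their verification needs sub-Gaussian data and at best $\log p=o(n^{1/3})$.

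Related work also proceeds by approximation. Fan, Hall, and Yao (2007) and Liu and Shao (2014) found the range $\log p=o(n^{1/3})$ for normal calibration of $t$-tests. They reached $o(n^{1/2})$ with the bootstrap, under light tails or, after regularization, six moments. Zou et al. (2020) obtained $o(n^{1/3})$ for reflection with equal halves.

Error control, however, does not need the two tails to be close. It needs only an upper bound on their ratio. This suggests the following question. *If $S_m$ is a sum of $m$ iid centered variables, how much heavier can the tail of $|S_{n_1}|/\sqrt{n_1}$ be than that of $|S_{n_2}|/\sqrt{n_2}$?*

We know of no earlier treatment of this question. Classical large deviation expansions on the whole axis assume regular tails (Nagaev 1979; Rozovskii 1993). The upper and lower bounds of Hahn and Klass (1997) hold for every law, but agree only up to a square. Mattei and Garreau (2023) studied monotonicity in $m$ of $\Pr(S_m/m>\epsilon)$, where the scaling strongly favors the larger sample.

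We answer the question for all laws with finite variance. Down to probabilities $\exp\{-o(n^{1/2})\}$, the ratio is asymptotically at most an explicit constant depending only on $n_1/n_2$, and this constant is attained. This determines the worst-case FDR of REDS. Skewness and heavy tails, the usual obstacles to calibration, turn out to enlarge the range of validity to $\log p=o(n)$.

Section 2 describes the procedure and the constant. Section 3 gives the upper bounds and examples, and Section 4 shows that they are sharp. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Feature Screening by Unequal Splitting

### 2.1. The Procedure

Let $\omega_j\ge0$ be the utility of the $j$th predictor, $\mathbb H_0=\{j:\omega_j=0\}$, and $\mathbb H_1$ its complement. Fix a rational $K>2$ and put $r=K-1$. Split the $n$ iid observations into parts of sizes $n_2=n/K$ and $n_1=rn_2$, assumed to be integers. With $\widehat\omega_{jl}$ the estimate from part $l$ and $Z_{jl}=\sqrt{n_l}\,\widehat\omega_{jl}$, REDS uses

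$$W_j=\begin{cases}Z_{j1},&Z_{j1}>Z_{j2},\\-Z_{j2},&Z_{j1}\le Z_{j2}.\end{cases}$$

It selects $\mathcal M(L)=\{j:W_j>L\}$, where

$$L=\min\left\{t\ge0:\frac{1+\#\{j:W_j<-t\}}{\#\{j:W_j>t\}\vee1}\le\alpha\right\}\tag{1}$$

is the threshold of Barber and Candès (2015), $\alpha\in(0,1)$ and $\min\emptyset=\infty$. Write $V_\pm(t)=\#\{j\in\mathbb H_0:\pm W_j>t\}$. The FDR is the expectation of $\mathrm{FDP}=V_+(L)/(|\mathcal M(L)|\vee1)$.

Except in Example 3.2, we consider utilities

$$\omega_j=|\mathbb E\xi_j|,\qquad\widehat\omega_j=\Big|n^{-1}\sum_{i=1}^n\xi_{ji}\Big|,$$

where the score $\xi_{ji}$ is a function of the $i$th observation. The choice $\xi_{ji}=X_{ji}Y_i$ gives componentwise regression. The variances $\sigma_j^2\in(0,\infty)$ of the scores are unknown and may vary arbitrarily with $j$.

### 2.2. The Inflation Constant

Define

$$k_r=\max\{k\in\mathbb N:k-1<k/\sqrt r\},\qquad C_r=r^{k_r}.\tag{2}$$

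**Table 1.** The inflation constant.

| $K$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| $n_1:n_2$ | 2:1 | 3:1 | 4:1 | 5:1 | 9:1 |
| $k_r$ | 3 | 2 | 1 | 1 | 1 |
| $C_r$ | 8 | 9 | **4** | 5 | 9 |

To see where (2) comes from, suppose that exceedances are caused by rare outliers of a common size. A group of $k$ outliers is about $r^k$ times as likely in the larger part. Its effect there is divided by $\sqrt r$, so the smaller part can match it with fewer outliers unless $k-1<k/\sqrt r$. Theorem 1 says that no other mechanism does worse.

## 3. Theoretical Results

### 3.1. General Settings

Let $\mathcal F$ be a fixed family of laws with mean zero and variance one that contains the laws of $\xi_j/\sigma_j$, $j\in\mathbb H_0$. For iid $\xi,\xi_1,\xi_2,\ldots$ with a law in $\mathcal F$, put

$$H_m(t)=\Pr(|\xi_1+\cdots+\xi_m|>t\sqrt m).$$

**Condition 1** (Second moments). The variable $\xi^2$ is uniformly integrable over $\mathcal F$.

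**Condition 2** (Regular tails). For both signs, $r\Pr(\pm\xi>\sqrt r\,x)\le\{1+o(1)\}\Pr(\pm\xi>x)$ as $x\to\infty$, uniformly over $\mathcal F$.

**Condition 3** (Skewness or excess kurtosis). There are $M,\delta>0$ such that every law in $\mathcal F$ satisfies either (i) $\mathbb E(\xi^4;|\xi|\le M)\ge3+\delta$, or (ii) $\mathbb E\xi^4\le M$ and $|\mathbb E\xi^3|\ge\delta$.

**Remark 1.** For a finite family, Condition 1 is automatic. Condition 2 says roughly that $x^2\Pr(\pm\xi>x)$ eventually stops increasing. It holds for bounded, normal, gamma, Weibull and lognormal laws, and for all regularly varying tails with finite variance. A single law satisfies Condition 3 unless $\mathbb E\xi^4\le3$ and $\mathbb E\xi^3=0$. In particular, an infinite fourth moment suffices.

**Theorem 1.** Suppose Condition 1 holds and $\ell_n=o(n^{1/2})$. Then, uniformly over $\mathcal F$ and all $t\ge0$,

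$$H_{n_1}(t)\le\{C_r+o(1)\}H_{n_2}(t)+e^{-\ell_n}.\tag{3}$$

Under Condition 3, (3) holds for every $\ell_n=o(n)$. In either range, $C_r$ can be replaced by 1 under Condition 2.

Theorem 1 does not claim that the two tails are close to each other or to the normal tail. With polynomial tails, such approximations already fail at thresholds of order $\sqrt{\log n}$.

**Condition 4** (Dependence). One of the following holds.

(i) Each $W_j$, $j\in\mathbb H_0$, is independent of $(W_k)_{k\ne j}$.

(ii) For some $\beta_n\ge1$, $\Pr(|\mathcal M(L)|\ge\beta_n)\to1$ and

$$\sup_{t\ge0}\frac{|V_\pm(t)-\mathbb EV_\pm(t)|}{\mathbb EV_\pm(t)+\beta_n}=o_p(1).$$

Part (ii) plays the role of Condition 2 and the signal condition in Guo et al. (2023). It compares each count with its own mean and assumes no symmetry. Part (i) needs no signals.

**Theorem 2.** Suppose Conditions 1 and 4 hold. Assume that either $\log p=o(n^{1/2})$, or Condition 3 holds and $\log p=o(n)$. Then

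$$\limsup_{n\to\infty}\mathrm{FDR}\le C_r\alpha.$$

If Condition 2 also holds, then $\limsup_{n\to\infty}\mathrm{FDR}\le\alpha$.

### 3.2. Examples

**Example 3.1.** In a case-control study, group the subjects into $n$ blocks of equal composition and split by blocks. Let $\xi_{ji}$ be the difference between the case and control means of $X_j$ in block $i$. Then $\widehat\omega_j$ is the absolute difference of the class means. Under the null the classes may differ in variance and shape, so permuting labels is not valid. Condition 4(i) holds if the predictors are independent within each class.

For this and any other mean-type utility, the large range in Theorem 2 is compatible with sure screening.

**Proposition 1.** Suppose $\max_j\mathbb E\exp(c|\xi_j-\mathbb E\xi_j|)\le2$ for some $c>0$, $\log p=o(n)$ and $|\mathbb H_1|\ge1/\alpha$. There is $A=A(c,r)$ such that $\min_{j\in\mathbb H_1}\omega_j\ge A\sqrt{\log(np)/n}$ implies $\Pr\{\mathbb H_1\subseteq\mathcal M(L)\}\to1$.

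**Example 3.2.** Let $\omega_j$ and $\widehat\omega_j$ be the absolute population and sample Pearson correlations, as in Fan and Lv (2008).

**Proposition 2.** Suppose the standardized $Y$ and $X_j$, $j\in\mathbb H_0$, are uniformly sub-Gaussian, with $\mathrm{var}(X_jY)$ bounded away from zero. If Condition 4 holds and $\log p=o(n^{1/2})$, then $\limsup\mathrm{FDR}\le\alpha$. If instead $X_1,\ldots,X_p,Y$ are independent normal variables and $\log p/n^{1/2}\to\infty$, then $\mathrm{FDR}\to1$.

The proof shows that skewness multiplies the two-sided normal tail at sample size $m$ by a factor $\cosh(\kappa t^3/\sqrt m)$. Liu and Shao (2014) identified the same kind of factor as the reason why normal calibration of $t$-tests fails. Since it decreases in $m$, it works in favor of REDS.

## 4. Sharpness of the Bounds

**Theorem 3.** Let the scores be independent across $j$.

(i) For every $r>1$ and $\alpha\in(0,1)$, there is a sequence of models with $\log p=O(\log^2n)$ and $\limsup\mathrm{FDR}=\min(C_r\alpha,1)$. The null scores have one fixed symmetric law with all moments finite.

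(ii) Suppose all scores are null, with a common standardized law that has a finite exponential moment, $\mathbb E\xi^3=0$ and $\mathbb E\xi^4<3$. If $\log p/n^{1/2}\to\infty$, then $\mathrm{FDR}\to1$.

(iii) Suppose all scores are null with a common bounded law. There is $c>0$ such that $\log p\ge cn$ implies $\mathrm{FDR}\to1$.

**Corollary 1.** Under Conditions 1 and 4 with $\log p=o(n^{1/2})$, the worst asymptotic FDR is exactly $\min(C_r\alpha,1)$. Moreover, $C_r\ge4$ for all $r>1$, with equality only at $r=4$.

Thus $K=3$ with $\alpha=0.2$, the setting in the simulations of Guo et al. (2023), has worst-case FDR one. Taking $K=5$ and nominal level $\alpha/4$ controls the asymptotic FDR at $\alpha$ over the whole class. Every other split needs a larger correction.

## 5. Concluding Remarks

The validity of REDS rests on an ordering of two tails, and this ordering survives long after the tails have separated. The guarantee is one-sided. With heavy tails REDS can be very conservative, and robust utilities may then be much more powerful than sample means.

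Our results are asymptotic and concern the set $\mathcal M(L)$. We have not treated its re-ranked version HTR, or rank and distance correlation utilities. A Hilbert space version of Theorem 1 would be a natural step toward the latter.

## Appendix: Proofs

Write $\bar\Phi$ for the standard normal tail, and put $m=n_2$, $N=n_1$ and $s=r^{-1/2}$. We use the classical device of truncation and exponential tilting (Nagaev 1979; Hahn and Klass 1997), applied at both sample sizes together.

For Theorem 1, take arbitrary sequences of laws in $\mathcal F$ and thresholds $t$ such that $P:=H_N(t)\ge e^{-\ell_n}$, and put $Q=H_m(t)$. We must bound $\limsup P/Q$, and may pass to subsequences freely. If $t$ is bounded, Lindeberg's theorem gives $P/Q\to1$. So let $t\to\infty$. Then $\ell:=\log(1/P)\to\infty$ and $\ell=o(m)$.

We may assume that either $\ell=o(t^2)$ or $t^2=O(\ell)$. Choose $\lambda$ with $\ell=o(\lambda)$ and $\lambda=o(m)$, and in the first case also $\lambda=o(t^2)$. Put $\bar\theta=\min(2t,\lambda/t)$, which is $o(\sqrt m)$.

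Let $U_i=\xi_i/\sqrt m$ and $T_k=U_1+\cdots+U_k$, so that

$$P=\Pr(|T_N|>t/s),\qquad Q=\Pr(|T_m|>t).$$

Let $\nu$ be $m$ times the law of $U_1$. Condition 1 gives $w:=\int_{|u|>1}u^2d\nu\to0$ and

$$\int u^2\min(\theta|u|,1)\,d\nu\to0\quad\text{whenever }0\le\theta=o(\sqrt m).\tag{A.1}$$

Call a sequence $\eta\le1$ *admissible* if $\eta t\to\infty$ and $w/\eta\to0$. The restriction $\nu_\eta$ of $\nu$ to $[-\eta t,\eta t]$ then satisfies

$$\nu_\eta(\mathbb R)=m-o(1),\qquad\int u\,d\nu_\eta=o(1/t),\qquad\int u^2d\nu_\eta\to1.\tag{A.2}$$

Define

$$G_k^\pm(y)=\Pr\Big(\pm T_k>y,\ \max_{i\le k}|U_i|\le\eta t\Big),\qquad\psi(\theta)=\int e^{\theta u}d\nu_\eta-m,$$

and write $G_k=G_k^+$ and $\varphi(x)=e^x-1-x-x^2/2$.

**Lemma A.1.** Let $\eta$ be admissible. Fix $k\ge0$, $c>0$ and $\rho\in[1,s^{-1/3}]$, and let $ct\le y\le3t/2$. Let $\theta$ be the largest point of $[0,\bar\theta]$ with $\psi'(\theta)\le y$. If a sequence $z$ satisfies

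$$\liminf\ t^{-1}\{\rho z-(\rho^2-1)\theta/2-y-2\sqrt\eta\,t\}>0,\tag{A.3}$$

then $G_{N-k}(z/s)=o\{G_{m-k}(y-d)+P\}$ for some $d=2\sqrt\eta\,t+o(t)$.

*Proof.* Put $\Xi(\vartheta)=\int_{u>0}\varphi(\vartheta u)d\nu_\eta$. For $x\le0$ we have $|\varphi(x)|\le x^2\min(|x|,1)$ and $|\varphi'(x)|\le|x|\min(|x|,1)$. Hence (A.1) and (A.2) give, uniformly on $[0,\bar\theta]$,

$$\psi(\vartheta)=\{1+o(1)\}\frac{\vartheta^2}2+\Xi(\vartheta)+o(1),\qquad\psi'(\vartheta)=\{1+o(1)\}\vartheta+\Xi'(\vartheta)+o(1/t).\tag{A.4}$$

In particular $\theta<2t$, so either $\psi'(\theta)=y$ or $\theta t=\lambda$. In both cases $\theta t\to\infty$, because $\theta t=O(1)$ would force $\psi'(\theta)=O(\theta)+o(1)\to0$. By (A.4) and convexity, $-o(1)\le\psi(\theta)\le\theta y+o(1)=o(m)$.

The power series of $\varphi$ gives $r\Xi(s\rho\theta)\le s\rho^3\Xi(\theta)\le\Xi(\theta)$. Chernoff's bound with parameter $s\rho\theta$ and (A.4) therefore yield

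$$G_{N-k}(z/s)\le\exp\{\psi(\theta)+(\rho^2-1)\theta^2/2-\rho\theta z+o(\theta t)\}.\tag{A.5}$$

If $\theta t=\lambda$, then (A.3) makes this at most $e^{-c_1\lambda}=o(P)$ for some $c_1>0$.

Otherwise $\psi'(\theta)=y$. Give the summands the tilted law proportional to $e^{\theta u}d\nu_\eta$. Then $T_{m-k}$ has mean $y+o(t)$. Its variance is eventually at most $2\eta t^2$, since

$$\psi''(\theta)\le1+\eta t\int u(e^{\theta u}-1)d\nu_\eta=1+\eta t\{y-\psi'(0)\}.$$

By Chebyshev's inequality, $|T_{m-k}-y|<d$ has tilted probability at least $1/2$. Undoing the tilt gives

$$G_{m-k}(y-d)\ge\exp\{\psi(\theta)-\theta(y+d)+o(\theta t)\}.\tag{A.6}$$

Divide (A.5) by (A.6) and use (A.3). □

The next lemma shows that there is no inflation when no single summand is comparable to the threshold. Here it is essential to add the two tails.

**Lemma A.2.** In either range of Theorem 1, if $\eta\to0$ is admissible, then

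$$G_N^+(t/s)+G_N^-(t/s)\le\{1+o(1)\}\{G_m^+(t)+G_m^-(t)\}+o(P).$$

*Proof.* Fix $s<s_1<s_2<s_3<1$ and put $R_\pm=\int_{\pm tu>1}e^{s_3t|u|}d\nu_\eta$. Up to subsequences and a change of sign there are three cases. In the first two we use Lemma A.1 with $k=0$, $z=t$ and $y=(1+\epsilon)t$ for a small fixed $\epsilon>0$, so that eventually $y-d\ge t$.

*Case 1: $\ell=o(t^2)$.* Here $\theta=o(t)$, and (A.3) holds with $\rho=s^{-1/3}$. Thus $G_N^\pm(t/s)=o\{G_m^\pm(t)+P\}$.

*Case 2: $t^2=O(\ell)$ and $\liminf R_+/t^2>0$.* Now $\bar\theta=2t$ and $\psi'(\theta)=y$. For $\vartheta\ge s_3t$, $\Xi'(\vartheta)$ is at least a constant multiple of $R_+/t$. By (A.4), $\theta\le(1-c)t$ for some $c>0$ that does not depend on the small $\epsilon$. Taking $\rho>1$ close to 1, and then $\epsilon$ small, verifies (A.3). So $G_N^+(t/s)=o\{G_m^+(t)+P\}$.

The same argument handles the left tail if $\liminf R_-/t^2>0$. Otherwise we may assume $R_-=o(t^2)$, and then (A.1) gives

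$$G_N^-(t/s)\le\exp\{r\psi(-st)-t^2\}=\exp\{-t^2/2+o(t^2)\}.$$

By (A.4) and (A.6), $G_m^+(t)\ge\exp\{-t^2/2+(c^2/2-\epsilon)t^2+o(t^2)\}$. Hence $G_N^-(t/s)=o\{G_m^+(t)\}$.

*Case 3: $t^2=O(\ell)$ and $R_++R_-=o(t^2)$.* Redefine $\theta=t/\int u^2d\nu_\eta\sim t$, and write $\langle f(x)\rangle=\int f(\theta u)d\nu_\eta$. Put

$$b=\theta t=\langle x^2\rangle,\qquad q=b^2/(8m).$$

Then $b\to\infty$, $b=o(m)$ and $\langle x\rangle=o(1)$. By (A.1) and the assumption on $R_\pm$,

$$\langle|x|^3e^{s_2|x|}\rangle=o(b).\tag{A.7}$$

*Step 1: damping.* Rare large summands could spoil the normal approximation to the tilted $T_m$, so we shrink them. Let $g(x)=x$ for $x\le A$ and $g(x)=s_1x$ for $x>A$. Put

$$\tilde\varphi(x)=e^{g(x)}-1-x-x^2/2,\qquad\chi(x)=\min(x^4,1)e^{s_1|x|}.$$

For a large constant $A$, some $c>0$ and all real $x$,

$$r\varphi(sx)\le s\tilde\varphi(x),\qquad\tilde\varphi(x)+\tilde\varphi(-x)\ge c\chi(x).\tag{A.8}$$

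For $x\le A$, the first inequality holds because $\varphi(x)/x^2=\int_0^1(1-v)(e^{vx}-1)dv$ is convex and vanishes at zero. For $|x|\le A$, the second follows from $2\cosh x-2-x^2\ge x^4/12$. In the remaining ranges the term $e^{s_1|x|}$ dominates. Taylor expansion near zero and the same domination also give

$$\tilde\varphi(x)=x^3/6+O\{\chi(x)\},\qquad g(x)e^{g(x)}=x+x^2+x^3/2+O\{(1+|x|)\chi(x)\}.\tag{A.9}$$

Let $a_\pm=\langle\tilde\varphi(\pm x)\rangle$ and $a=\max(a_+,a_-)$. By (A.7)–(A.9),

$$a_++a_-\ge0,\qquad|\langle x^3\rangle|+\langle\chi\rangle=O(a),\qquad a=o(b).\tag{A.10}$$

*Step 2: tail estimates.* Let $S$ be either $\sum_{i\le N}s\theta U_i$ or $\sum_{i\le m}g(\theta U_i)$. Let $\mathcal E$ be the event that all the $U_i$ involved lie in $[-\eta t,\eta t]$, and put $\Gamma(\tau)=\log\mathbb E(e^{\tau S};\mathcal E)$.

By (A.7), uniformly for $\tau$ in a neighborhood of 1, we have $\Gamma''(\tau)\sim b$, and the tilted third absolute moments of the summands add up to $o(b)$. The Berry–Esseen error for the tilted $S$ is therefore $o(b^{-1/2})$. The function $y\mapsto e^{-\tau y}\mathbb I(y>0)$ has total variation 2. So for $\tau\to1$,

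$$\Pr(S>b,\mathcal E)=e^{\Gamma(\tau)-\tau b}\,\mathbb E_\tau\{e^{-\tau(S-b)};S>b\}\le\frac{1+o(1)}{\sqrt{2\pi b}}e^{\Gamma(\tau)-\tau b},\tag{A.11}$$

with asymptotic equality if $\Gamma'(\tau)=b$. Here $\mathbb E_\tau$ is the tilted expectation.

Put $\Pi=(2\pi b)^{-1/2}e^{-b/2}$. For the first sum, take $\tau=1$ and expand $\Gamma(1)=N\log(\langle e^{sx}\rangle/m)$ to second order. Doing this for both signs gives

$$G_N^\pm(t/s)\le\Pi\exp\{r\langle\varphi(\pm sx)\rangle-s^2q+o(q+1)\}.\tag{A.12}$$

For the second sum, $\Gamma(1)=b/2+a_+-q+o(q+1)$, and (A.9) gives

$$\Gamma'(1)-b=O\{|\langle x^3\rangle|+\langle(1+|x|)\chi\rangle+q+1\}.$$

By Cauchy–Schwarz and (A.7), $\langle(1+|x|)\chi\rangle^2\le\langle\chi\rangle\,o(b)$. With (A.10) and $q=o(b)$, this shows that $\{\Gamma'(1)-b\}^2/b=o(a+q+1)$. Since $\Gamma''\sim b$, the equation $\Gamma'(\tau)=b$ has a root $\tau\to1$, at which

$$\Gamma(\tau)-\tau b\ge\Gamma(1)-b-\{\Gamma'(1)-b\}^2/b.$$

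As $g(x)\le x$, the event $S>b$ implies $T_m>t$. Hence (A.11), again for both signs, yields

$$G_m^\pm(t)\ge\Pi\exp\{a_\pm-q+o(a+q+1)\}.\tag{A.13}$$

*Step 3: comparison.* We claim that there are $\zeta_\pm$ with $\zeta_++\zeta_-\ge0$ such that, for $\zeta=\max(\zeta_+,\zeta_-)$,

$$G_N^\pm(t/s)\le\Pi e^{s\zeta_\pm+o(\zeta+1)},\qquad G_m^\pm(t)\ge\Pi e^{\zeta_\pm+o(\zeta+1)}.\tag{A.14}$$

Put $h=\theta/\sqrt m\to0$, so that $\theta U_i=h\xi_i$ and $q\sim mh^4/8$. If $\ell_n=o(n^{1/2})$, then $q\to0$. Under Condition 3(ii), eventually $|\langle x^3\rangle|\ge\delta mh^3/2$, so $q=o(a)$ by (A.10). In both situations (A.8), (A.12) and (A.13) give the claim with $\zeta_\pm=a_\pm$.

Under Condition 3(i), consider the nonnegative functions $\tilde\varphi(x)+\tilde\varphi(-x)$ and $s\tilde\varphi(x)-r\varphi(sx)$. At zero they are asymptotic to $x^4/12$ and $(s-s^2)x^4/24$. Integrating only over $|\xi|\le M$ gives, eventually,

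$$a_++a_-\ge(2+\delta/2)q,\qquad r\langle\varphi(\pm sx)\rangle\le sa_\pm-(s-s^2)q.$$

Take $\zeta_\pm=a_\pm-q$. Then $\zeta_++\zeta_-\ge\delta q/2$, so $a+q=O(\zeta)$ and the claim follows.

If $\zeta\to\infty$, (A.14) bounds the ratio of the two-sided tails by $2e^{-(1-s)\zeta+o(\zeta)}\to0$. If $\zeta$ is bounded, we use

$$e^{s\zeta_+}+e^{s\zeta_-}\le e^{\zeta_+}+e^{\zeta_-}.$$

This holds because $v\mapsto e^{v\zeta_+}+e^{v\zeta_-}$ is convex with nonnegative slope at zero. □

**Lemma A.3.** Fix $\epsilon\in(0,1/k_r)$, and let

$$P_\epsilon=\Pr\Big(T_N>t/s,\ \max_{i\le N}|U_i|>\epsilon t\Big),\qquad Q_\epsilon=\Pr\Big(T_m>t,\ \max_{i\le m}|U_i|>\epsilon t\Big).$$

Then $P_\epsilon\le C_rQ_\epsilon+o(P+Q)$. Under Condition 2, $C_r$ can be replaced by 1.

*Proof.* Put $\epsilon'=(1-s)\epsilon/2$ and use the constant $\eta=(\epsilon'/10)^2$. Summands below $-\eta t$ are negligible, since

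$$\Pr\Big(T_N>t/s,\ \min_iU_i<-\eta t\Big)\le N\Pr(U_1<-\eta t)\Pr(T_{N-1}>t/s+\eta t)\le\frac{N\Pr(U_1<-\eta t)}{\Pr(U_1\ge-\eta t)}P=o(P).$$

Let $\nu^*$ be the restriction of $\nu$ to $(\eta t,\infty)$. Its mass $\Lambda$ tends to zero. Put $\mu_k=(\nu^*)^{\otimes k}/k!$ and $|\mathbf u|=u_1+\cdots+u_k$. For fixed $k$ and a permutation invariant set $B$, consider the event that $T_m>t$, exactly $k$ summands exceed $\eta t$, these form a vector in $B$, and none is below $-\eta t$. Its probability is

$$\{1+o(1)\}\int_BG_{m-k}(t-|\mathbf u|)\,d\mu_k.\tag{A.15}$$

For $k^*=\lceil2/\eta\rceil$, this gives $Q\ge\{1+o(1)\}\Lambda^{k^*}/k^*!$. The chance that more than $k^*$ of the $N$ summands exceed $\eta t$ is thus $O(\Lambda^{k^*+1})=o(Q)$. Writing $z=t-s|\mathbf u|$, we obtain

$$P_\epsilon\le\sum_{k=1}^{k^*}r^k\int_{\max u_i>\epsilon t}G_{N-k}(z/s)\,d\mu_k+o(P+Q).\tag{A.16}$$

On the domain of integration, $t-|\mathbf u|\le z-2\epsilon't$.

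By Lindeberg's theorem, $G_{N-k}(y/s)$ and $G_{m-k}(y)$ converge uniformly to $\bar\Phi(y)$, and the same holds with $s\eta$ in place of $\eta$. Choose $J\to\infty$ so slowly that $J=o(t)$, and that these approximation errors and $\Lambda$ are $o\{\bar\Phi(J)\}$. We divide (A.16) into four parts.

*(a) $z\ge\epsilon't$.* Lemma A.1 with $\rho=1$ and $y=z-\epsilon't/2$ gives $G_{N-k}(z/s)=o\{G_{m-k}(t-|\mathbf u|)+P\}$. This is uniform in $\mathbf u$, because the lemma allows arbitrary sequences. By (A.15) the contribution is $o(P+Q)$.

*(b) $J<z<\epsilon't$.* Here $G_{N-k}(z/s)\to0$ and $G_{m-k}(t-|\mathbf u|)\to1$ uniformly. The contribution is $o(Q)$.

*(c) $z\le J$ and $k>k_r$.* Now $(k-1)/k\ge s$. Deleting the smallest coordinate of $\mathbf u$ therefore leaves a sum of at least $s|\mathbf u|\ge t-J$. By (A.15),

$$\mu_k(z\le J)\le\Lambda\,\mu_{k-1}(|\mathbf u|\ge t-J)\le\{1+o(1)\}\Lambda Q/\bar\Phi(J)=o(Q).$$

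*(d) $z\le J$ and $k\le k_r$.* Again $G_{m-k}(t-|\mathbf u|)\to1$. The events behind (A.15) are disjoint for different $k$, so these terms total at most $\{r^{k_r}+o(1)\}Q_\epsilon$. This proves the first assertion.

Under Condition 2 we improve (d). Let $f(y)=\bar\Phi(t-y)\mathbb I(y\ge t-J)$, which is nondecreasing. Let $\nu'$ be the image of $r\nu^*$ under $u\mapsto su$. The $k$th term in (d) is at most

$$\{1+o(1)\}\frac1{k!}\int f(|\mathbf u|)\,d(\nu')^{\otimes k}.$$

Condition 2 gives $\nu'(y,\infty)\le\{1+o(1)\}\nu(y,\infty)$ uniformly for $y\ge s\eta t$. One coordinate at a time, we may therefore replace $\nu'$ by the restriction of $\nu$ to $(s\eta t,\infty)$.

Now apply (A.15) with $s\eta$ in place of $\eta$. The resulting bound is asymptotic to the probability of an event on which $T_m>t$ and exactly $k$ summands exceed $s\eta t$, with total at least $t-J$. The largest of them is at least $(t-J)/k_r>\epsilon t$. Summing over these disjoint events gives at most $\{1+o(1)\}Q_\epsilon$. □

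**Proof of Theorem 1.** Let $C=C_r$, or $C=1$ under Condition 2. Lemma A.3 applies to $\xi$ and $-\xi$ for every small fixed $\epsilon$. It therefore holds along a sequence $\epsilon\to0$ that decreases slowly enough to be admissible. Adding Lemma A.2 with $\eta=\epsilon$ gives $P\le CQ+o(P+Q)$. Hence $\limsup P/Q\le C$. □

**Proof of Theorem 2.** Let $C$ be as above, take $j\in\mathbb H_0$, and scale so that $\sigma_j=1$. Independence of the two parts gives

$$\Pr(W_j>t)\le H_N(t),\qquad\Pr(W_j<-t)\ge H_m(t)\{1-H_N(t)\}.$$

If $t\to\infty$, then $H_N(t)\to0$. If $t$ converges, the two probabilities on the left have the same positive limit. Theorem 1 with $\ell_n=\log(np)$ thus gives numbers $c_n\to C$ such that

$$\Pr(W_j>t)\le c_n\Pr(W_j<-t)+(np)^{-1}\quad\text{for all }t\ge0,\ j\in\mathbb H_0.\tag{A.17}$$

Since it covers all $t$, this statement does not depend on the scaling.

Under Condition 4(ii), summing (A.17) gives $V_+(t)\le\{C+o_p(1)\}V_-(t)+o_p(\beta_n)$ uniformly in $t$. Since $V_-(L)\le\alpha|\mathcal M(L)|$, we get $\mathrm{FDP}\le C\alpha+o_p(1)$. The FDP is bounded, so the result follows.

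Under Condition 4(i), we adapt the leave-one-out argument of Barber, Candès, and Samworth (2020). Let $L_j$ be the threshold (1) computed with $W_j$ replaced by $+\infty$, and put $D_j=1+\#\{k\ne j:W_k<-L_j\}$. If $W_j>L$, the replacement changes no count at any $t\le L$, so $L_j=L$. Since $W_j$ is independent of $(L_j,D_j)$, (1) and (A.17) give

$$\mathrm{FDR}\le\alpha\sum_{j\in\mathbb H_0}\mathbb E\frac{\mathbb I(W_j>L_j)}{D_j}\le\alpha c_n\,\mathbb E\sum_{j\in\mathcal J}\frac1{D_j}+\frac\alpha n,\qquad\mathcal J=\{j:W_j<-L_j\}.$$

Suppose $j,k\in\mathcal J$ and $L_j\le L_k$. Both $W_j$ and $W_k$ lie below $-L_j$, so the two replacements give equal counts at $t=L_j$. Hence $L_k=L_j$. It follows that $D_j\ge|\mathcal J|$ on $\mathcal J$, and the last sum is at most 1. □

In the remaining proofs we use Cramér's expansion (Petrov 1975, chap. VIII). For standardized laws with a uniformly bounded exponential moment and $0\le t=o(\sqrt m)$,

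$$\frac{\Pr(\xi_1+\cdots+\xi_m>t\sqrt m)}{\bar\Phi(t)}\sim\exp\left\{\frac{\kappa_3t^3}{6\sqrt m}+\frac{(\kappa_4-3\kappa_3^2)t^4}{24m}+O\Big(\frac{t^5}{m^{3/2}}\Big)\right\},\tag{A.18}$$

where $\kappa_3=\mathbb E\xi^3$ and $\kappa_4=\mathbb E\xi^4-3$.

**Proof of Theorem 3.** (i) Put $k=k_r$. Choose possible values $x_i$ of $n_2$, with $x_1$ large and $x_{i+1}\ge x_i^{4k}$, and let $\pi_i=\exp(-\log^2x_i)$. Give mass $\pi_i/2$ to each of $\pm x_i$, and divide the remaining mass equally between $\pm1$. This law has all moments. A common scale does not affect the selection, so we do not standardize it.

Take $m=x_i$ and $t=\tau\sqrt m$, where $k-1<\tau<sk$. Then both $\tau$ and $\tau/s$ lie in $(k-1,k)$. An observation of magnitude above $m$ occurs with probability $o(\pi_i^k)$. Those of magnitude below $m$ are bounded by $m^{1/4}$. By Hoeffding's inequality, their sum exceeds any fixed positive multiple of $m$ in magnitude with probability $O(e^{-c\sqrt m})=o(\pi_i^k)$.

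Up to negligible events, an exceedance in either part therefore means exactly $k$ observations of magnitude $m$, all with the same sign. Thus

$$H_m(t)\sim\frac{2(m\pi_i/2)^k}{k!},\qquad H_N(t)\sim\frac{2(N\pi_i/2)^k}{k!}\sim C_rH_m(t).$$

Take $\lceil n/H_m(t)\rceil$ null predictors. Then $V_-(t)/n\to1$ and $V_+(t)/n\to C_r$ in probability.

For $\alpha'<\alpha$, add $p_1=\lceil n(1/\alpha'-C_r)_+\rceil$ informative predictors with scores $\mu\pm1$. For a large constant $\mu$, they all have $W_j>t$. The ratio in (1) at $t$ then converges to a limit of at most $\alpha'$. With probability tending to one, $L\le t$ and

$$\mathrm{FDP}\ge\frac{V_+(t)}{p_1+V_+(t)}=\min(C_r\alpha',1)+o_p(1).$$

Let $\alpha'\uparrow\alpha$ slowly. Here $\log p=O(\log^2n)$, and Theorem 2 gives the matching upper bound.

(ii) Choose $t$ with $t^4/n\to\infty$ and $t^2=o\{\min(n,\log p)\}$. Since $\kappa_3=0$ and $\kappa_4<0$, (A.18) gives $H_m(t)/H_N(t)\to0$ and $pH_N(t)\to\infty$. Hence $\{1+V_-(t)\}/V_+(t)\to0$ in probability. The selected set is nonempty with probability tending to one, and all its members are null.

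(iii) Let $b$ be the essential supremum of $|\xi|$, and take $t=b\sqrt m$. Then $V_-(t)=0$. Also $\Pr(W_j>t)\ge\pi_0^N$, where $\pi_0=\max_\pm\Pr(\pm\xi>sb)>0$. For $c>\log(1/\pi_0)$ we get $V_+(t)\to\infty$ in probability, and conclude as in (ii). □

**Proof of Corollary 1.** The first statement combines Theorems 2 and 3(i). If $r\ge4$, then $k_r=1$ and $C_r=r$. Otherwise $k=k_r\ge2$, and maximality in (2) gives $r\ge(1+1/k)^2$. Hence $C_r\ge(1+1/k)^{2k}\ge81/16$. □

**Proof of Proposition 1.** By Bernstein's inequality, with probability tending to one, $|Z_{jl}-\sqrt{n_l}\,\omega_j|\le t:=A_1\sqrt{\log(np)}$ for all $j$ and $l$, where $A_1=A_1(c)$. For large $A$, this gives $W_j>t$ on $\mathbb H_1$ and $|W_j|\le t$ on $\mathbb H_0$. The ratio in (1) at $t$ is then $1/|\mathbb H_1|\le\alpha$, so $L\le t$. □

**Proof of Proposition 2.** In this proof $m$ denotes either sample size. For a null predictor $X$, put $\mathbf Z=(X,Y,X^2-1,Y^2-1,XY)^\top$, $\sigma^2=\mathrm{var}(XY)$ and $\xi=XY/\sigma$. The sample correlation $\hat\varrho$ is a smooth function of $\bar{\mathbf Z}$ near zero, with

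$$\hat\varrho/\sigma=\bar\xi+\bar{\mathbf Z}^\top\mathbf A\bar{\mathbf Z}+O(\|\bar{\mathbf Z}\|^3)$$

for a bounded matrix $\mathbf A$. All estimates below are uniform over the null predictors.

Let $t\to\infty$ with $\delta=t^2/\sqrt m\to0$. Put $S=\sqrt m\,\bar\xi$, $\mathbf c=\mathbb E(\xi\mathbf Z)$, $\boldsymbol\Delta=\sqrt m\,\bar{\mathbf Z}-t\mathbf c$ and $t'=t-\delta\mathbf c^\top\mathbf A\mathbf c$. By Bernstein's inequality, $\|\boldsymbol\Delta\|_\infty=O(t)$ outside an event of probability $O(e^{-t^2})$. Outside that event,

$$\sqrt m\,\hat\varrho/\sigma-t=S-t'+O\{\delta(1+\|\boldsymbol\Delta\|_\infty)/t\}.\tag{A.19}$$

By (A.18),

$$\Pr\{S>t'+o(1/t)\}\sim\Pi:=\bar\Phi(t)e^{\kappa t\delta},\qquad\kappa=\mathbb E\xi^3/6+\mathbf c^\top\mathbf A\mathbf c.$$

To control the remainder in (A.19), let $\mathbf e$ be a signed coordinate vector and tilt by $tS+\mathbf e^\top\boldsymbol\Delta$. A cumulant expansion gives

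$$\log\mathbb Ee^{tS+\mathbf e^\top\boldsymbol\Delta}=t^2/2+t\delta\,\mathbb E\xi^3/6+O(1).$$

By Berry–Esseen, the tilted expectation of $e^{-t(S-y)}\mathbb I(S>y)$ is $O(1/t)$ uniformly in $y$. Consequently, uniformly for $l\ge1$,

$$\Pr\{S>t'-l/(2t),\ \mathbf e^\top\boldsymbol\Delta\ge l\}=O(\Pi e^{-l/2}).$$

Sum over $\mathbf e$ and integers $l\ge J$, where $J\to\infty$ and $J\delta\to0$. This shows that $\|\boldsymbol\Delta\|_\infty\ge J$ contributes $o(\Pi)$ to both $\{\sqrt m\,\hat\varrho/\sigma>t\}$ and $\{S>t'+o(1/t)\}$. On the complement, the remainder in (A.19) is $o(1/t)$. Hence $\Pr(\sqrt m\,\hat\varrho/\sigma>t)\sim\Pi$.

Replacing $\hat\varrho$ by $-\hat\varrho$ changes the sign of $\kappa$, so

$$\Pr(\sqrt m\,|\hat\varrho|/\sigma>t)\sim2\bar\Phi(t)\cosh(\kappa t^3/\sqrt m).$$

The right side is nonincreasing in $m$. At $t=2\sqrt{\log(np)}$ it is $o\{(np)^{-1}\}$, which also covers all larger $t$. Bounded $t$ is covered by the central limit theorem. Thus (A.17) holds with $c_n\to1$, and the proof of Theorem 2 applies.

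For independent normal variables, condition on the responses. The sample correlations are then independent, with density proportional to $(1-x^2)^{(m-4)/2}$, so the $W_j$ are iid. For $t^4/m\to\infty$ and $t=o(\sqrt m)$,

$$\Pr(\sqrt m\,|\hat\varrho|>t)\asymp t^{-1}(1-t^2/m)^{m/2}=t^{-1}\exp\left[-\frac{t^2}2-\{1+o(1)\}\frac{t^4}{4m}\right].$$

The argument for Theorem 3(ii) now gives $\mathrm{FDR}\to1$. □
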